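\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{\LARGE \bf
Tight Oracle Exponents for Nonconvex Optimization with an L1-Constraint under Max-Norm Smoothness
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mintz and Aswani gave a polynomial time approximation scheme (PTAS) for nonconvex problems on the $\ell_1$-ball whose objective and constraints are Lipschitz in the maximum norm. The degree of its polynomial grows as the error $\epsilon$ shrinks. This paper determines how far the scheme can be improved when the functions are smooth of any order $s>1$ on $\R^n$, in the same norm. For small $\epsilon$, $n\geq\epsilon^{-2}$, and a fixed number of constraints, we prove that the randomized first-order oracle complexity is $e^{\Theta(\Lambda)}$, where $\Lambda=\min\{\epsilon^{-1/(s-1)},(\epsilon^{-1}\log n)^{1/s}\}$. In particular, it is bounded independently of the dimension. This rate requires queries far outside the feasible set: in high dimension, algorithms confined to $\ell_1$-radius $n^{1-\delta}$, for any fixed $\delta\in(0,1]$, have complexity $n^{\Theta(\epsilon^{-1/s})}$. We also give a randomized scheme whose operation count is a function of $\epsilon$ times a fixed polynomial in the dimension and the number of constraints. No such oracle scheme exists if smoothness is measured in an $\ell_q$-norm with $q<\infty$.
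\end{abstract}

\section{Introduction}

An L1-constraint models a budget or promotes sparsity, and it also limits the difficulty of global optimization. Consider the problem
\begin{equation}
\label{eqn:prob}
\min\{f(x)\ |\ g_1(x),\ldots,g_m(x)\leq 0,\ \|x\|_1\leq 1\},
\end{equation}
where $f,g_l:\R^n\to\R$ need not be convex and a minimizer $x^*$ exists. A point $\hat x$ is an \emph{$\epsilon$-solution} if $\|\hat x\|_1\leq1$, $f(\hat x)\leq f(x^*)+\epsilon$, and $g_l(\hat x)\leq\epsilon$ for all $l$. Mintz and Aswani \cite{mintz2016} showed that a grid search finds an $\epsilon$-solution in $n^{O(1/\epsilon^2)}$ oracle steps when the functions are 1-Lipschitz in the $\ell_\infty$-norm.

Their study is framed in terms of fixed-parameter complexity, which raises the question of whether $\epsilon$ can be removed from the exponent of $n$. For Lipschitz functions it cannot. Counting the grid directly gives $n^{O(1/\epsilon)}$, and the classical packing argument \cite{nemirovsky1983,novak1988}, with the entropy estimates of \cite{schutt1984}, shows this is optimal for large $n$. We show that the answer changes once the gradients are H\"older continuous, and we prove a matching lower bound for every order of smoothness.

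\subsection{Oracle Complexity of Smooth Programs}

The approximation schemes for the simplex in \cite{deklerk2006,deklerk2008}, like that of \cite{mintz2016}, evaluate the objective on a feasible grid, and their exponents grow with $1/\epsilon$. On the cube, bounded partial or Euclidean directional derivatives of a fixed order leave the complexity more than exponential in $n$ \cite{krieg2019}. There, smoothness of order $s$ has the familiar effect of replacing $1/\epsilon$ by $\epsilon^{-1/s}$.

This suggests that (\ref{eqn:prob}) has complexity $n^{\Theta(\epsilon^{-1/s})}$ for functions that are smooth of order $s>1$ in the $\ell_\infty$-norm. That is correct only for algorithms with restricted queries. Define
\begin{equation}
\label{eqn:Lambda}
\Lambda=\min\Big\{\epsilon^{-1/(s-1)},\ \big(\epsilon^{-1}\log n\big)^{1/s}\Big\}.
\end{equation}
For functions that are smooth on all of $\R^n$, and for small $\epsilon$, we prove the following.
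\begin{enumerate}
\item If $n\geq\epsilon^{-2}$, every randomized algorithm needs $e^{\Omega(\Lambda)}$ queries, even when a query returns all derivatives (Theorem \ref{thm:lower}).
\item A randomized algorithm succeeds with $e^{O(\Lambda)}\log(m+2)$ queries of values and gradients. With values alone, $e^{O(\Lambda)}\log((m+1)n)$ queries suffice (Theorem \ref{thm:upper}).
\item If queries must have $\ell_1$-norm at most $n^{1-\delta}$, with $\delta\in(0,1]$ fixed and $n\geq\epsilon^{-2/\delta}$, the complexity is $n^{\Theta(\epsilon^{-1/s})}$ (Theorem \ref{thm:restricted}).
\item There is a randomized efficient PTAS in the real-number model. Its operation count is $\exp(O(\epsilon^{-s/(s-1)}))$ times a fixed polynomial in $n$ and $m$ (Theorem \ref{thm:eptas}).
\end{enumerate}
For example, with Lipschitz gradients, $m=0$, and large $n$, feasible queries cost $n^{\Theta(1/\sqrt\epsilon)}$, whereas unrestricted first-order queries cost $e^{\Theta(1/\epsilon)}$.

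\subsection{Smooth Functions in the Maximum Norm}

The closest earlier work is in Banach space theory. Wells \cite{wells1969} proved that a nonzero function on $c_0$ with uniformly continuous derivative has unbounded support. H\'ajek \cite{hajek1998} proved that $C^2$ functions on $c_0$ have locally compact derivatives, so that locally they almost depend on finitely many coordinates. We take from these papers the idea of moving in small steps along shrinking sets of coordinates. Bentkus \cite{bentkus1990} constructed smooth approximations of the $\ell_\infty$-norm whose $j$th derivatives have order $\log^{j-1}n$, and studied the optimality of that order. The same growth rate underlies the exponent $1/(s-1)$ in (\ref{eqn:Lambda}).

Austin \cite{austin2016} showed that an $\ell_\infty$-Lipschitz function on the cube is close \emph{in mean} to a function of few coordinates, by smoothing it and discarding coordinates with small average partial derivative. We use that selection rule. Optimization needs \emph{uniform} approximation, which fails for Lipschitz functions even on the $\ell_1$-ball. The main new ingredient in our upper bounds is a pointwise error estimate for smoothing with Laplace noise (Proposition \ref{prop:smooth}). It gives uniform approximation on the $\ell_1$-ball with $\exp(O(\epsilon^{-1/(s-1)}))$ coordinates, and this exponent is also optimal.

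\subsection{Outline}

Section \ref{sec:prelim} defines the function classes and oracles. Section \ref{sec:lower} constructs the hard instances. Section \ref{sec:upper} analyzes Laplace smoothing and proves the matching upper bound, and Sect.~\ref{sec:eptas} gives the efficient PTAS.

\section{Preliminaries}
\label{sec:prelim}

Fix $s>1$ and write $s=r+\alpha$, where $r=\lceil s\rceil-1$ and $\alpha\in(0,1]$. Throughout, $n\geq3$ and $\epsilon\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $s$ and may change between occurrences. Since $\Lambda\geq\epsilon^{-1/s}$, we have $1/\epsilon\leq e^{C\Lambda}$.

Let $\B_1,\B_\infty$ be the unit $\ell_1$- and $\ell_\infty$-balls, let $[n]=\{1,\ldots,n\}$, and set $g_0=f$. For $J\subseteq[n]$, the vector $1_J$ is its indicator, and $x_J$ is $x$ with the coordinates outside $J$ set to zero. The elementwise product is denoted by $\circ$.

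For a $j$-linear form $T$ and $A\subseteq[n]$, let $\|T\|_A$ be the maximum of $|T[u_1,\ldots,u_j]|$ over $u_1,\ldots,u_j\in\B_\infty$ supported on $A$. Write $\|T\|=\|T\|_{[n]}$. The class $\F^s$ consists of all $f\in C^r(\R^n)$ such that, for all $x,y$,
\begin{equation}
\begin{aligned}
\|D^jf(x)\|&\leq1\qquad(1\leq j\leq r),\\
\|D^rf(x)-D^rf(y)\|&\leq\|x-y\|_\infty^\alpha.
\end{aligned}
\end{equation}
The case $j=1$ says $\|\nabla f\|_1\leq1$, which is the Lipschitz condition of \cite{mintz2016}. We assume $g_0,\ldots,g_m\in\F^s$ unless stated otherwise. Other radii and derivative bounds reduce to this case by scaling. Replacing the $\ell_\infty$-norm by the $\ell_q$-norm throughout the definition gives a larger class $\F^s_q$.

We use Taylor's theorem in the following form. If $D^rR$ is $\alpha$-H\"older with constant $M$, then for $0\leq j\leq r$,
\begin{equation}
\label{eqn:taylor}
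\Big\|D^jR(x+d)-\sum_{i=0}^{r-j}\frac{D^{j+i}R(x)[d^i,\cdot]}{i!}\Big\|\leq M\|d\|_\infty^{s-j}.
\end{equation}

A \emph{value query} at $z\in\R^n$ returns $g_0(z),\ldots,g_m(z)$, and a \emph{first-order query} also returns their gradients. An oracle is \emph{local} if it gives the same answer at $z$ for any two instances that agree near $z$. An algorithm \emph{solves} (\ref{eqn:prob}) with $Q$ queries if, on every feasible instance, it makes at most $Q$ queries and returns an $\epsilon$-solution with probability at least $2/3$. Algorithms may be adaptive and randomized.

The grid of \cite{mintz2016} is $\G_k=\B_1\cap k^{-1}\mathbb{Z}^n$. Each of its points is a sum of $k$ vectors from $\{0,\pm e_1/k,\ldots,\pm e_n/k\}$, so $\#\G_k\leq(2n+1)^k$. Set $K=\lceil4/\epsilon\rceil$, and let $y^*\in\G_K$ be obtained by rounding $x^*$ toward zero. Then
\begin{equation}
\label{eqn:round}
g_l(y^*)\leq g_l(x^*)+\epsilon/4\qquad(0\leq l\leq m).
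\end{equation}

\begin{lemma}
\label{lem:est}
Suppose $|\hat g_l-g_l|\leq\epsilon/4$ on $\G_K$ for $0\leq l\leq m$. Then any minimizer of $\hat g_0$ over the points of $\G_K$ with $\hat g_1,\ldots,\hat g_m\leq\epsilon/2$ is an $\epsilon$-solution.
\end{lemma}

\begin{proof}
By (\ref{eqn:round}), $y^*$ is one of the candidates. Hence the minimizer has objective value at most $f(y^*)+\epsilon/2$ and constraint values at most $3\epsilon/4$.
\end{proof}

\section{Lower Bounds for Smooth Problems with an L1-Constraint}
\label{sec:lower}

Our hard objectives are zero except for a well around a hidden sparse vector. A query with many large coordinates tests many locations for the well at once. We therefore multiply by a cutoff that vanishes at such queries. The derivatives of the cutoff limit the depth of the well, and this tradeoff produces $\Lambda$.

\subsection{Hiding a Sparse Minimizer}

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals 1 on $(-\infty,1/8]$ and 0 on $[1/4,\infty)$. For $S\subseteq[n]$ with $\#S=k$, and for $\beta\geq1$, define
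\begin{equation}
\begin{aligned}
U_S(y)&=\textstyle\frac1k\sum_{i\in S}(y_i-1)^2,\\
\mu_\beta(y)&=\textstyle\frac1\beta\log\big(\frac1n\sum_{i=1}^ne^{\beta y_i}\big).
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:deriv}
The following hold.
\begin{enumerate}
\item For $1\leq j\leq r+1$, the $j$th derivative of $\chi(2U_S)$ has norm at most $C$, and those of $\mu_\beta$ and $\chi(\mu_\beta)$ have norm at most $C\beta^{j-1}$.
\item If $\nu\geq1$ and $\|D^j\psi\|\leq B\nu^j$ for $1\leq j\leq r+1$, then $\psi/(2B\nu^s)\in\F^s$. The analogous statement holds for $\F^s_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the support of $\chi(2U_S)$ we have $\|DU_S\|\leq2\sqrt{U_S}\leq1$ and $\|D^2U_S\|\leq2$, and higher derivatives of $U_S$ vanish. The chain rule gives the first bound.

Let $I$ be a random index with probabilities proportional to $e^{\beta y_i}$. Then $D^j\mu_\beta(y)[u_1,\ldots,u_j]$ is $\beta^{j-1}$ times the joint cumulant of $(u_1)_I,\ldots,(u_j)_I$. These variables lie in $[-1,1]$, so the cumulant is bounded by $C$. In the chain rule for $D^j\chi(\mu_\beta)$, a term with $b\geq1$ derivative factors of $\mu_\beta$ is at most $C\beta^{j-b}$.

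For the second part, let $d=\|x-y\|_\infty$. Then $\|D^r\psi(x)-D^r\psi(y)\|\leq2B\nu^r\min\{1,\nu d\}\leq2B\nu^sd^\alpha$. This calculation applies in any norm.
\end{proof}

\begin{lemma}
\label{lem:hide}
Let $\mathcal Z\supseteq\B_1$ be the set of allowed queries, let $k\in[n]$, and let $\theta\in(0,1]$. Suppose $\Psi:\R^n\to[0,1]$ has these properties:
\begin{enumerate}
\item $\Psi(1_S/k)=1$ whenever $\#S=k$;
\item every $z\in\mathcal Z$ in the closed support of $\Psi$ has at most $\theta n$ coordinates with $z_i\geq1/(2k)$.
\end{enumerate}
If the class of objectives contains 0 and all the functions
\begin{equation}
f_S(x)=-2\epsilon\,\chi(2U_S(kx))\,\Psi(x),\qquad\#S=k,
\end{equation}
then solving (\ref{eqn:prob}) with $m=0$ and a local oracle requires $Q\geq\frac23(4\theta)^{-k/2}-1$ queries.
\end{lemma}

\begin{proof}
Choose $S$ uniformly at random and fix $z\in\mathcal Z$. If $z$ is in the closed support of $f_S$, then it is in that of $\Psi$, and $U_S(kz)\leq1/8$. The latter inequality forces $z_i\geq1/(2k)$ for at least $k/2$ indices $i\in S$. List $S$ in random order. Any specified $\lceil k/2\rceil$ entries all have this property with probability at most $\theta^{k/2}$. Thus $z$ is in the support of $f_S$ with probability at most $2^k\theta^{k/2}$.

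Now fix the algorithm's random seed and run it on the zero objective. This determines at most $Q$ queries and an output, which we may assume lies in $\B_1$. If all these points miss the support of $f_S$, the run on $f_S$ is identical. Its output then has value 0, whereas $f_S(1_S/k)=-2\epsilon$. Averaging over $S$ and the seed gives $2/3\leq(Q+1)(4\theta)^{k/2}$.
\end{proof}

\subsection{Lower Bound for Unrestricted Queries}

\begin{theorem}
\label{thm:lower}
There is $\epsilon_0>0$, depending only on $s$, such that for $\epsilon\leq\epsilon_0$ and $n\geq\epsilon^{-2}$, solving (\ref{eqn:prob}) over $\F^s$ with any local oracle requires at least $e^{c\Lambda}$ queries. This holds even when $m=0$.
\end{theorem}

\begin{proof}
Take $\Psi(x)=\chi(\mu_\beta(kx))$. By Lemma \ref{lem:deriv} and the product rule, the $j$th derivative of $\chi(2U_S(kx))\Psi(x)$ has norm at most $Ck^j\beta^{j-1}$ for $1\leq j\leq r+1$. Apply the second part of that lemma with $\nu=k\beta$ and $B=C/\beta$. It gives $c_1\in(0,1]$ such that $f_S\in\F^s$ whenever
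\begin{equation}
\label{eqn:budget}
k^s\beta^{s-1}\leq W:=c_1/\epsilon.
\end{equation}
Choose
\begin{equation}
\beta=\min\big\{W^{\frac1{s-1}},\tfrac12\log n\big\},\quad k=\big\lfloor(W\beta^{1-s})^{\frac1s}\big\rfloor.
\end{equation}
Then $k\geq1$ and (\ref{eqn:budget}) holds. For small $\epsilon_0$ we have $\beta\geq12$. Also $k\leq1/\epsilon\leq\sqrt n$ and $e^\beta\leq\sqrt n$, so
\begin{equation}
\mu_\beta(1_S)\leq\beta^{-1}\log(1+ke^\beta/n)\leq\beta^{-1}\log2\leq1/8.
\end{equation}
Hence $\Psi(1_S/k)=1$.

On the support of $\Psi$ we have $\sum_ie^{\beta kz_i}\leq ne^{\beta/4}$. Each coordinate with $z_i\geq1/(2k)$ contributes at least $e^{\beta/2}$, so Lemma \ref{lem:hide} applies with $\mathcal Z=\R^n$ and $\theta=e^{-\beta/4}$. Since $4\leq e^{\beta/8}$, it gives $Q\geq\frac23e^{k\beta/16}-1$. Finally,
\begin{equation}
k\beta\geq\tfrac12(W\beta)^{1/s}\geq c\Lambda.
\end{equation}
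The result follows because $\Lambda\geq\epsilon_0^{-1/s}$ is large.
\end{proof}

\begin{remark}
For Lipschitz functions, condition (\ref{eqn:budget}) becomes $k\leq c_1/\epsilon$ and does not involve $\beta$. Taking $\beta=\frac12\log n$ recovers the classical bound $n^{\Omega(1/\epsilon)}$.
\end{remark}

\subsection{Restricted Queries and Other Norms}

The dependence on $\epsilon$ returns to the exponent of $n$ if we limit the queries or change the norm.

\begin{theorem}
\label{thm:restricted}
Let $\epsilon\leq\epsilon_0$, where $\epsilon_0$ depends only on $s$.
\begin{enumerate}
\item Let $\delta\in(0,1]$ and $n\geq\epsilon^{-2/\delta}$. Solving (\ref{eqn:prob}) over $\F^s$ with local queries in $n^{1-\delta}\B_1$ requires at least $n^{c\delta\epsilon^{-1/s}}$ queries. Conversely, $n^{C\epsilon^{-1/s}}$ deterministic value queries in $\B_1$ suffice.
\item Let $1\leq q<\infty$, $b=2\lceil q/2\rceil$, and $n\geq\epsilon^{-2b}$. Solving (\ref{eqn:prob}) over $\F^s_q$ with unrestricted local queries requires at least $n^{c\epsilon^{-1/s}}$ queries. In this part $c$ and $\epsilon_0$ also depend on $q$.
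\end{enumerate}
\end{theorem}

\begin{proof}
For both lower bounds let $k=\lfloor(c_1/\epsilon)^{1/s}\rfloor$, with $c_1\leq1$ sufficiently small.

For the first, take $\Psi=1$. Lemma \ref{lem:deriv} with $\nu=k$ shows $f_S\in\F^s$. An allowed query has at most $2kn^{1-\delta}$ coordinates of size at least $1/(2k)$. For small $\epsilon_0$ we have $8k\leq1/\epsilon\leq n^{\delta/2}$, so Lemma \ref{lem:hide} applies with $4\theta=n^{-\delta/2}$.

For the second, take $\Psi(x)=\chi(\frac18\sum_ix_i^b)$, which equals 1 on $\B_1$. Its support lies in $\{\|x\|_b^b\leq2\}$. By H\"older's inequality, its first $r+1$ derivatives are bounded independently of $n$ on $\ell_b$-unit vectors, hence on $\ell_q$-unit vectors. Lemma \ref{lem:deriv} with $\nu=k$ shows $f_S\in\F^s_q$. A point in the support has at most $2(2k)^b$ coordinates of size at least $1/(2k)$. For small $\epsilon_0$ we have $8(2k)^b\leq\epsilon^{-b}\leq\sqrt n$, so Lemma \ref{lem:hide} applies with $4\theta=n^{-1/2}$.

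The upper bound is the usual piecewise Taylor method (see, e.g., \cite{krieg2019}). Let $p=\lceil2(8/\epsilon)^{1/s}\rceil$. The points of $(1-1/p)\G_p$ are interior to $\B_1$, and every point of $\B_1$ is within $\ell_\infty$-distance $2/p$ of one of them. At that distance the degree-$r$ Taylor polynomial has error at most $\epsilon/8$, by (\ref{eqn:taylor}). Finite differences on at most $(n+1)^r$ sufficiently nearby points determine its coefficients to any prescribed accuracy. Thus $(n+1)^r(2n+1)^p$ queries give the estimates required by Lemma \ref{lem:est}.
\end{proof}

\section{Attaining the Lower Bound with Infeasible Queries}
\label{sec:upper}

Let $Z\in\R^n$ have independent coordinates with the Laplace density $\frac12e^{-|t|}$, and let $\pi$ clip each coordinate to $[-2,2]$. For $\eta>0$ define
\begin{equation}
F_\eta(x)=\E f(\pi(x+\eta Z)).
\end{equation}
Shifting $\eta Z$ by $x\in\B_1$ changes its density by a factor that is bounded independently of $n$. For bounded measurable $\phi$,
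\begin{equation}
\label{eqn:shift}
\begin{aligned}
\E\phi(x+\eta Z)&=\E\big[\phi(\eta Z)\,w_\eta(x,Z)\big],\\
w_\eta(x,Z)&:=e^{\|Z\|_1-\|Z-x/\eta\|_1}\leq e^{1/\eta}.
\end{aligned}
\end{equation}
This is the property behind the Laplace mechanism of differential privacy \cite{dwork2006}. It lets one sample estimate $F_\eta$ throughout $\B_1$.

The difficulty is to recover $f$ from $F_\eta$. When $\log n\gg1/\eta$, the clipped perturbation has $\ell_\infty$-norm of order one, so a direct Taylor estimate is of no use. We instead apply the noise in layers, each supported on a small fraction of the preceding one.

\subsection{Derivatives along Shrinking Sets of Coordinates}

The first lemma follows from a standard random-sign argument.

\begin{lemma}
\label{lem:restrict}
Let $T$ be a $j$-linear form with $j\geq1$. If $A'$ keeps each element of $A$ independently with probability at most $1/7$, then $\E\|T\|_{A'}\leq\frac17\|T\|_A$.
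\end{lemma}

\begin{proof}
Let $A^1,\ldots,A^7$ partition $A$. Choose $u^a_1,\ldots,u^a_j\in\B_\infty$ supported on $A^a$ with $T[u^a_1,\ldots,u^a_j]=\|T\|_{A^a}$. Take independent uniform signs $\sigma^a_i$ for $i<j$, and put $\sigma^a_j=\prod_{i<j}\sigma^a_i$. The vectors $v_i=\sum_a\sigma^a_iu^a_i$ lie in $\B_\infty$ and are supported on $A$. In the expansion of $T[v_1,\ldots,v_j]$, every term that involves two different parts has mean zero. Therefore
\begin{equation}
\textstyle\sum_a\|T\|_{A^a}=\E\,T[v_1,\ldots,v_j]\leq\|T\|_A.
\end{equation}
Assigning the elements of $A$ to parts independently and uniformly proves the lemma for probability $1/7$. Smaller probabilities follow because $\|T\|_{A'}$ is monotone in $A'$.
\end{proof}

Call $(X_t,A_t)_{t\geq0}$ a \emph{shrinking path with step $H$} if it is adapted to a filtration and satisfies these conditions:
\begin{enumerate}
\item $A_0=[n]$, and $X_0\in\R^n$ is bounded;
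\item given the past up to time $t$, the set $A_{t+1}$ keeps each element of $A_t$ independently with probability $e^{-2}$;
\item $X_{t+1}-X_t$ is supported on $A_{t+1}$ and lies in $H\B_\infty$.
\end{enumerate}
Almost surely the sets become empty, so the path has a final point $X_\infty$. Let $\tau$ be its number of nonzero steps.

\begin{lemma}
\label{lem:path}
Let $R\in C^r(\R^n)$, with $D^rR$ being $\alpha$-H\"older with constant $M\geq0$. Along a shrinking path with step $H$, put $b_t=\sum_{j=1}^rH^j\|D^jR(X_t)\|_{A_t}$. Then
\begin{equation}
\label{eqn:path1}
\E|R(X_\infty)-R(X_0)|\leq2\E b_0+(2r+1)MH^s\E\tau.
\end{equation}
If $M=0$, then for every $t\geq0$,
\begin{equation}
\label{eqn:path2}
\E|R(X_\infty)-R(X_t)|\leq2^{1-t}\E b_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $I_t$ indicate that $X_{t+1}\neq X_t$, and put $b_t'=\sum_{j=1}^rH^j\|D^jR(X_t)\|_{A_{t+1}}$. Since $e^{-2}<1/7$, Lemma \ref{lem:restrict}, applied conditionally on the past, gives $\E b'_t\leq\frac17\E b_t$.

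The step $X_{t+1}-X_t$ is supported on $A_{t+1}$, so (\ref{eqn:taylor}) gives
\begin{multline}
H^j\|D^jR(X_{t+1})\|_{A_{t+1}}\\
\leq\sum_{i=0}^{r-j}\frac{H^{j+i}}{i!}\|D^{j+i}R(X_t)\|_{A_{t+1}}+MH^sI_t.
\end{multline}
Summing over $1\leq j\leq r$ yields $b_{t+1}\leq eb_t'+rMH^sI_t$. As $e/7<1/2$,
\begin{equation}
\label{eqn:contract}
\E b_{t+1}\leq\tfrac12\E b_t+rMH^s\E I_t.
\end{equation}
Iterating and summing gives $\sum_t\E b_t\leq2\E b_0+2rMH^s\E\tau$. The case $j=0$ of (\ref{eqn:taylor}) gives
\begin{equation}
\label{eqn:incr}
|R(X_{t+1})-R(X_t)|\leq b_t+MH^sI_t,
\end{equation}
and summing this proves (\ref{eqn:path1}). If $M=0$, then (\ref{eqn:contract}) gives $\E b_t\leq2^{-t}\E b_0$, and summing (\ref{eqn:incr}) from time $t$ onward proves (\ref{eqn:path2}).
\end{proof}

\begin{remark}
Inequality (\ref{eqn:contract}) explains the exponent $s-1$. Restriction shrinks the derivatives faster than the steps can increase them. Apart from the initial term, each step therefore costs only $O(H^s)$, and traveling a distance of order one costs $O(H^{s-1})$.
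\end{remark}

\subsection{Error of Laplace Smoothing}

We remove the contribution of the Taylor polynomial by Richardson extrapolation. For $a\in[r+1]$ let $\gamma_a=(-1)^{a+1}\binom{r+1}{a}$, and set $\Gamma=\sum_a|\gamma_a|$. Every polynomial $p$ of degree at most $r$ satisfies $\sum_a\gamma_ap(a)=p(0)$.

\begin{proposition}
\label{prop:smooth}
If $f\in\F^s$, $x\in\B_\infty$, and $0<h\leq\frac1{4(r+1)}$, then
\begin{equation}
\Big|f(x)-\sum_{a=1}^{r+1}\gamma_aF_{ah}(x)\Big|\leq Ch^s\min\{1/h,\log n\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $a$, and put $\eta=ah$ and $H=2\eta\leq1/2$. Write $Z_i=\sigma_i(V_i+2G_i)$, where $\sigma_i$ is a sign, $G_i=\lfloor|Z_i|/2\rfloor$, and $V_i\in[0,2)$. The exponential density factorizes, so all these variables are independent, and $\mathbb P(G_i\geq t)=e^{-2t}$ for integers $t\geq0$. Define
\begin{equation}
\begin{aligned}
A_t&=\{i:G_i\geq t\},\\
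Y_t&=x+\eta\,\sigma\circ(V+2\min\{G,t\}),\qquad X_t=\pi(Y_t),
\end{aligned}
\end{equation}
with the minimum taken coordinatewise. Both $(X_t,A_t)$ and $(Y_t,A_t)$ are shrinking paths with step $H$, for the filtration generated by $\sigma,V,A_1,\ldots,A_t$. They start at the same point of $x+H\B_\infty$, and they end at $X_\infty=\pi(x+\eta Z)$ and $Y_\infty=x+\eta Z$.

Let $P$ be the degree-$r$ Taylor polynomial of $f$ at $x$, and let $R=f-P$. We first apply Lemma \ref{lem:path} to $R$ along $X_t$, with $M=1$. Since $R$ and its first $r$ derivatives vanish at $x$, (\ref{eqn:taylor}) gives $|R(X_0)|\leq H^s$ and $b_0\leq rH^s$.

If $Ht\geq3$, every $i\in A_{t+1}$ has $\sigma_i(Y_t)_i\geq2$, so the clipped path no longer moves. Hence $\tau\leq3/H+1$. Also $\tau\leq\max_iG_i$, and so
\begin{equation}
\E\tau\leq\textstyle\sum_{t\geq1}\min\{1,ne^{-2t}\}\leq\frac12\log n+2.
\end{equation}
Now (\ref{eqn:path1}) gives
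\begin{equation}
\label{eqn:rem}
\E|R(X_\infty)|\leq Ch^s\min\{1/h,\log n\}.
\end{equation}

Next apply Lemma \ref{lem:path} to $P$ along both paths. Here $M=0$ and $b_0\leq C$. For $t=\lfloor1/H\rfloor-1$ we have $\|Y_t-x\|_\infty\leq1$, so $X_t=Y_t$. Using (\ref{eqn:path2}) twice gives
\begin{equation}
\label{eqn:poly}
\E|P(X_\infty)-P(Y_\infty)|\leq C2^{-1/H}\leq Ch^s.
\end{equation}

By (\ref{eqn:rem}) and (\ref{eqn:poly}), $F_{ah}(x)$ is within $Ch^s\min\{1/h,\log n\}$ of $\E P(x+ahZ)$. The latter is a polynomial in $a$ of degree at most $r$, with value $f(x)$ at $a=0$. Combining with the weights $\gamma_a$ finishes the proof.
\end{proof}

From now on we set $h=1/(C_1\Lambda)$, where $C_1\geq4(r+1)$. Whichever term attains the minimum in (\ref{eqn:Lambda}), we have $\min\{h^{s-1},h^s\log n\}\leq C_1^{1-s}\epsilon$. We may therefore fix $C_1$, depending only on $s$, so that
\begin{equation}
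\label{eqn:bias}
\textstyle\big|f(x)-\sum_a\gamma_aF_{ah}(x)\big|\leq\epsilon/32
\end{equation}
for all $f\in\F^s$ and $x\in\B_1$.

\subsection{Algorithm for Estimating the Functions}

Algorithm \ref{alg:sample} estimates the sum in (\ref{eqn:bias}) by importance sampling. Its queries are nonadaptive and lie in $2\B_\infty$.

\begin{algorithm}[t]
\caption{Estimate the objective and constraints on $\G_K$}
\label{alg:sample}
\begin{algorithmic}
\State draw independent copies $Z^1,\ldots,Z^N$ of $Z$
\State $z^{a\nu}:=\pi(ahZ^\nu)$ for $a\in[r+1]$, $\nu\in[N]$
\State query $0$ and every $z^{a\nu}$
\ForAll{$x\in\G_K$ and $0\leq l\leq m$}
\ForAll{$\nu\in[N]$}
\State $\xi_\nu:=\sum_a\gamma_a\big(g_l(z^{a\nu})-g_l(0)\big)\,w_{ah}(x,Z^\nu)$
\EndFor
\State $\hat g_l(x):=g_l(0)+\frac1N\sum_\nu\xi_\nu$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:sample}
For some $N\leq e^{C\Lambda}\log((m+1)n)$, with probability at least $9/10$, Algorithm \ref{alg:sample} satisfies $|\hat g_l-g_l|\leq\epsilon/8$ on $\G_K$ for all $0\leq l\leq m$.
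\end{proposition}

\begin{proof}
By (\ref{eqn:shift}), (\ref{eqn:bias}), and $\sum_a\gamma_a=1$, the mean of $\hat g_l(x)$ is within $\epsilon/32$ of $g_l(x)$. The $\xi_\nu$ are independent, and $|\xi_\nu|\leq2\Gamma e^{1/h}$. By Hoeffding's inequality, $\hat g_l(x)$ deviates from its mean by more than $\epsilon/16$ with probability at most $2\exp(-cN\epsilon^2e^{-2/h})$. There are at most $(m+1)(2n+1)^K$ pairs $(l,x)$. A union bound shows that $N=\lceil C\epsilon^{-3}e^{2/h}\log((m+1)n)\rceil$ suffices.
\end{proof}

\subsection{Removing the Dependence on Dimension}

The same density bound shows that few coordinates matter on $\B_1$. Say that $J\subseteq[n]$ \emph{determines} $f$ if $|f(x)-f(x_{J'})|\leq\epsilon/8$ for all $x\in\B_1$ and all $J'\supseteq J$.

\begin{proposition}
\label{prop:junta}
Every $f\in\F^s$ is determined by a set of at most $e^{C\Lambda}$ coordinates. Moreover, $e^{C\Lambda}\log(m+2)$ first-order queries, or $n+1$ times as many value queries, produce sets $J_0,\ldots,J_m$ of size at most $e^{C\Lambda}$ such that, with probability at least $9/10$, each $J_l$ determines $g_l$.
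\end{proposition}

\begin{proof}
Define
\begin{equation}
\omega_i=\frac1{r+1}\sum_{a=1}^{r+1}\E|\partial_if(\pi(ahZ))|,\quad\zeta=\frac{\epsilon e^{-1/h}}{16\Gamma(r+1)}.
\end{equation}
Since $\|\nabla f\|_1\leq1$, we have $\sum_i\omega_i\leq1$. Thus $J=\{i:\omega_i\geq\zeta\}$ has at most $1/\zeta\leq e^{C\Lambda}$ elements.

Let $J'\supseteq J$ and $x\in\B_1$. The segment $x^t=(1-t)x_{J'}+tx$ lies in $\B_1$, and $\pi$ is 1-Lipschitz in each coordinate. Integrating along the segment and then using (\ref{eqn:shift}) gives
\begin{equation}
\begin{aligned}
&|F_{ah}(x)-F_{ah}(x_{J'})|\\
&\quad\leq\sum_{i\notin J'}|x_i|\int_0^1\E|\partial_if(\pi(x^t+ahZ))|\,dt\\
&\quad\leq e^{1/h}(r+1)\zeta=\epsilon/(16\Gamma).
\end{aligned}
\end{equation}
Applying (\ref{eqn:bias}) at $x$ and $x_{J'}$ shows that $J$ determines $f$.

To find a superset of $J$, let $\hat\omega_i$ be the empirical version of $\omega_i$ from $N$ copies of $Z$. Then $\sum_i\hat\omega_i\leq1$ always. Gradients give $\hat\omega_i$ exactly. Difference quotients with step $d$, where $d^{\min\{1,s-1\}}=\zeta/4$, give it to within $\zeta/4$. Keep the coordinates whose computed value is at least $\zeta/2$. There are at most $4/\zeta$ of them.

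An index $i\in J$ is missed only if $\hat\omega_i<\omega_i-\zeta/4$. By Hoeffding's inequality this has probability at most $e^{-N\zeta^2/8}$. Across all $m+1$ functions, at most $(m+1)/\zeta$ indices must be found. Hence $N=\lceil8\zeta^{-2}\log(10(m+1)/\zeta)\rceil$ suffices.
\end{proof}

\begin{remark}
The resulting bound $\exp(C\epsilon^{-1/(s-1)})$ on the number of coordinates is optimal up to $C$. Let $\beta=2\log n$. Lemma \ref{lem:deriv} shows that $f=c\beta^{1-s}\mu_\beta$ is in $\F^s$, and $f(e_i)-f(0)\geq\frac c2\beta^{1-s}$ for every $i$. Thus no coordinate can be dropped when $\log n$ is below a small multiple of $\epsilon^{-1/(s-1)}$. For the Lipschitz function $\max_ix_i$, no coordinate can be dropped in any dimension.
\end{remark}

\begin{theorem}
\label{thm:upper}
Problem (\ref{eqn:prob}) over $\F^s$ can be solved with $e^{C\Lambda}\log((m+1)n)$ value queries, or with $e^{C\Lambda}\log(m+2)$ first-order queries. Consequently, for fixed $m$, $\epsilon\leq\epsilon_0$, and $n\geq\epsilon^{-2}$, its randomized first-order oracle complexity is $e^{\Theta(\Lambda)}$.
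\end{theorem}

\begin{proof}
The first bound follows from Proposition \ref{prop:sample} and Lemma \ref{lem:est}.

For the second, let $J$ be the union of the sets from Proposition \ref{prop:junta}, enlarged if necessary to have three elements. Then $\#J\leq(m+1)e^{C\Lambda}$. Restriction to the coordinates in $J$ preserves $\F^s$ and does not increase $\Lambda$. Apply Proposition \ref{prop:sample} to the restricted functions. This uses $e^{C\Lambda}\log((m+1)\#J)$ queries, which is within the claimed bound after increasing $C$. With probability at least $4/5$, we have $|\hat g_l(x_J)-g_l(x)|\leq\epsilon/4$ for all $x\in\G_K$ and all $l$, so Lemma \ref{lem:est} applies.

The last statement follows from Theorem \ref{thm:lower}.
\end{proof}

\section{Efficient PTAS for Smooth Problems over the L1-Ball}
\label{sec:eptas}

Theorem \ref{thm:upper} counts only queries, and its algorithms still scan a large grid. Even the grid on $\bigcup_lJ_l$ can have a size whose degree in $m$ grows with $1/\epsilon$. Algorithm \ref{alg:tree} avoids this by branching on one function at a time, as in the bounded search tree method for hitting set \cite{downey1999}. We count oracle calls, operations on real numbers, and Laplace draws at unit cost.

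\begin{algorithm}[t]
\caption{Efficient PTAS for smooth problems}
\label{alg:tree}
\begin{algorithmic}
\State compute $J_0,\ldots,J_m$ as in Proposition \ref{prop:junta}
\State \Call{Search}{$0,0$}
\State \Return a recorded point of least $f$, if there is one
\Procedure{Search}{$x,t$}
\If{some constraint has $g_l(x)>\epsilon$}
\State choose such an $l$
\Else
\State record $x$ and set $l:=0$
\EndIf
\If{$t<K$}
\ForAll{$i\in J_l$ and $\sigma\in\{-1,1\}$}
\State \Call{Search}{$x+\sigma e_i/K,\ t+1$}
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:eptas}
On every feasible instance of (\ref{eqn:prob}) over $\F^s$, Algorithm \ref{alg:tree} returns an $\epsilon$-solution with probability at least $9/10$. It uses only value queries, and its operation count is at most
\begin{equation}
\exp\big(C\epsilon^{-s/(s-1)}\big)\,n(n+m)\log(m+2).
\end{equation}
\end{theorem}

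\begin{proof}
Computing the sets takes $e^{C\Lambda}n\log(m+2)$ value queries, with $O(n+m)$ operations for each. The search tree has depth at most $K$ and branching at most $2e^{C\Lambda}$. It therefore has at most $e^{C\Lambda/\epsilon}$ nodes, each costing $O(n+m)$ operations. The count follows from $\Lambda/\epsilon\leq\epsilon^{-s/(s-1)}$.

Every visited point lies in $\B_1$, and every recorded point has constraint values at most $\epsilon$. Suppose each $J_l$ determines $g_l$. It remains to find a recorded point with objective value at most $f(x^*)+\epsilon$.

Call a node $(x,t)$ \emph{consistent} if $\|x\|_1=t/K$ and each $x_i$ lies between 0 and $y_i^*$. The root is consistent. Take a consistent node of greatest depth, and let $l$ be the index chosen there. If $x_i\neq y^*_i$ for some $i\in J_l$, then $t<K$, and moving that coordinate toward $y_i^*$ gives a consistent child. This is impossible, so $x_{J_l}=y^*_{J_l}$. Since $J_l$ determines $g_l$, (\ref{eqn:round}) gives
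\begin{equation}
g_l(x)\leq g_l(y^*)+\epsilon/4\leq g_l(x^*)+\epsilon/2.
\end{equation}
For $l\geq1$ this contradicts $g_l(x)>\epsilon$. Hence $l=0$, the point $x$ is recorded, and $f(x)\leq f(x^*)+\epsilon/2$.
\end{proof}

\begin{remark}
By Sect.~\ref{sec:lower}, no oracle algorithm has a bound of the form $\phi(\epsilon)n^{O(1)}$ if the functions are only Lipschitz, if smoothness is measured in $\ell_q$ with $q<\infty$, or if the queries lie in $n^{1-\delta}\B_1$ for a fixed $\delta\in(0,1]$.
\end{remark}

\section{Conclusion}

For problems that are smooth of order $s>1$ in the maximum norm, we determined the randomized first-order oracle complexity of L1-constrained nonconvex optimization up to constants in the exponent, when $\epsilon$ is small, $n\geq\epsilon^{-2}$, and $m$ is fixed. The complexity grows with the dimension until $\log n$ is of order $\epsilon^{-1/(s-1)}$ and then remains $\exp(\Theta(\epsilon^{-1/(s-1)}))$. On these classes the PTAS of \cite{mintz2016} can be replaced by an efficient PTAS, but only by querying far outside the L1-ball. We do not know whether a deterministic algorithm can attain the same oracle bound, or whether the running time can be reduced to $e^{O(\Lambda)}$ times a fixed polynomial in $n$ and $m$.

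\end{document}
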